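# Two Processors versus Polynomially Many: Approximation Limits for Mapping Left-Deep Operator Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the approximability of the operator mapping problem of Benoit, Casanova, Rehn-Sonigo and Robert. A tree of $N$ operators that share data objects must run at a prescribed throughput on as few processors as possible. We take their simplest setting, a left-deep tree with equal computation costs and download rates on a homogeneous platform, and we restore the communications between operators. We assume that the network cards of the data servers are never saturated.

Our first contribution is a lower bound. For some $\gamma>0$, it is NP-hard to distinguish instances that fit on two processors from instances that need more than $N^\gamma$. Moreover, there is a constant $C$ such that, for every large enough fixed $m$, no polynomial algorithm always finds a mapping on $N^{1-C/m}$ processors when $m$ suffice, unless NP = ZPP. Our second contribution is an algorithm that uses $O(N^{1-1/(m+2)})$ processors for every fixed $m$. It requires processor cards that are unbounded, as they are in the hard instances, or that tolerate an arbitrarily small constant relative overload. Under these assumptions, the best exponent is thus $1-\Theta(1/m)$. Finally, when all operators have the same output size, we give an $O(\sqrt N)$-approximation and prove that a ratio of $N^{1/2-\varepsilon}$ is NP-hard to achieve.

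**Keywords:** in-network stream processing, operator mapping, hardness of approximation, approximation algorithms.

## 1 Introduction

In this paper we ask how close to the optimal platform cost a polynomial-time mapping algorithm can come. The application is a tree of operators, applied repeatedly to data objects that are held by remote servers. A processor downloads an object only once, however many of its operators need it. Operators that share objects should therefore be grouped, and so should operators that exchange data.

Benoit, Casanova, Rehn-Sonigo and Robert [1] formalized this problem and showed that it is NP-complete, even for homogeneous left-deep trees without communications. They also designed heuristics, one of which is almost always optimal on their small homogeneous test instances. They later considered concurrent applications [2]. Neither paper gives a worst-case guarantee, and the NP-completeness proof of [1] leaves room for an algorithm that wastes only one processor. Guarantees are known in other models, such as stream task allocation [3] and the packing of virtual machines that share memory pages [4].

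The closest lower bounds come from coloring. Chekuri and Khanna [5] encode graph coloring as vector packing, and their encoding carries over to server links. Together with [6, 7], it gives a polynomial gap, but on instances whose optimum is itself polynomially large. Hypergraph coloring can be encoded in the same way and gives bounds for a constant optimum. These include $2^{(\log N)^{\Omega(1)}}$ colors under quasi-polynomial reductions [8]; see [9, 10] for recent progress on small uniformities. To our knowledge, no polynomial gap is known for graphs or hypergraphs of constant chromatic number. We obtain one for operator mapping by exploiting shared objects, which let a single server link exclude exponentially many groups of operators.

All our results concern left-deep trees of $N$ operators, in the homogeneous setting of Section 3, with unbounded server cards. Our contributions are the following:

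- we show that it is NP-hard to distinguish an optimum of $2$ from an optimum above $N^\gamma$, and a constant optimum $m(\varepsilon)$ from an optimum above $N^{1-\varepsilon}$;
- we show that, when processor cards are also unbounded and a fixed number $m$ of processors suffices, the best polynomial-time guarantee is $N^{1-\Theta(1/m)}$ processors, unless NP = ZPP;
- we show that, for equal output sizes, the best approximation ratio has exponent exactly $1/2$, unless P = NP; and
- we show that, for arbitrary output sizes and an unrestricted optimum, the ratio $N^{1-\varepsilon}$ remains NP-hard on hardware that is faster by any constant factor.

Several ingredients are borrowed. We start from the low-error PCP of [11] and decode short lists as Dinur and Safra do [13]. Our random functions play the role of the set systems of Lund and Yannakakis [14], and we amplify the gap by sampled products, as in [6, 7, 17]. Our first algorithm adapts Wigderson's coloring recursion [18] to a matroid. The new step is the construction of Section 4.2, which turns polynomially small soundness into a polynomial gap while keeping the optimum constant.

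Section 2 recalls the model and Section 3 defines the problems. Section 4 proves the lower bounds, Section 5 presents the algorithms, and Section 6 concludes.

## 2 Models

### 2.1 Application model

The operators $n_1,\dots,n_N$ form a left-deep tree, in which $n_i$ is the child of $n_{i+1}$. Each operator needs one basic object, and several operators may need the same object. We write $O(I)$ for the set of objects needed by a set $I$ of operators.

All operators have the same computation cost and all objects have the same download rate. We choose units in which this cost, this rate and the throughput equal $1$. The output of $n_i$ then consumes a bandwidth $\delta_i\ge0$, which we call the *weight* of the edge between $n_i$ and $n_{i+1}$.

### 2.2 Platform model

Each server holds a given set of objects, and an object may be replicated on several servers. Servers have cards of bandwidth $Bs$. Processors have speed $s$ and cards of bandwidth $Bp$. Links have bandwidth $bs$ between a server and a processor, and $bp$ between two processors. All capacities are positive. A capacity is *unbounded* if it is so large that no mapping can exceed it.

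### 2.3 Mapping model and constraints

A mapping assigns each operator to a processor. For each processor and each object that it needs, the mapping also selects a server holding that object. An edge is *cut* if its ends are on different processors. The *traffic* of a processor is the total weight of its incident cut edges. A mapping is *valid* if it satisfies the five constraints of [1]:

1. Each processor executes at most $s$ operators.
2. On each processor, the number of downloads plus the traffic is at most $Bp$.
3. Each server provides at most $Bs$ downloads in total.
4. Each processor downloads at most $bs$ objects from any one server.
5. The cut edges between any two processors have total weight at most $bp$.

## 3 Problem Definitions

We denote by OPT the minimum number of processors in a valid mapping. The problem shown NP-complete in [1], C-LDT-Hom, has $\delta_i=0$ for all $i$. We drop this restriction.

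**Definition 1.** C-LDT-Com is the problem of computing a valid mapping on OPT processors when $Bs$ is unbounded. C-LDT-Unif is the special case in which all $\delta_i$ are equal. For either problem, $\mathrm{Gap}(m,\theta)$ asks to distinguish $\mathrm{OPT}\le m$ from $\mathrm{OPT}>N^\theta$.

The assumption on $Bs$ strengthens our lower bounds, but it is a restriction for our algorithms.

A set of objects is *downloadable* if it has at most $Bp$ elements and can be assigned to servers that hold them, with at most $bs$ objects per server. This can be tested by a flow computation. The downloadable sets are the independent sets of a matroid, namely a truncated transversal matroid [19].

A *run* of a mapping is a maximal interval of consecutive operators on the same processor. An interval $I$ is *fit* if:

- $|I|\le s$ and $O(I)$ is downloadable;
- each boundary edge of $I$ has weight at most $bp$;
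- $|O(I)|$ plus the total weight of the boundary edges is at most $Bp$.

**Lemma 1.** *In polynomial time, one can decide whether a valid mapping exists. If so, one can find a valid mapping whose number of processors is at most the number of runs of any valid mapping.*

*Proof.* The runs of a valid mapping are fit. Conversely, a partition into fit intervals, with one processor per interval, is valid, because two intervals are joined by at most one edge. A partition into the fewest fit intervals is found by a shortest path computation. ∎

Hence feasibility is easy, and a ratio of $N$ is always achievable.

## 4 Complexity

Our main result is the following.

**Theorem 1.** *There are absolute constants $\gamma>0$ and $C$ such that the statements below hold for C-LDT-Com with $\theta_0=1$, and for C-LDT-Unif with $\theta_0=1/2$.*

*(a) $\mathrm{Gap}(2,\gamma)$ is NP-hard.*

*(b) For every $\varepsilon\in(0,1/2)$, there is a constant $m$ such that $\mathrm{Gap}(m,\theta_0-\varepsilon)$ is NP-hard.*

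*(c) For every fixed $m>2C$, $\mathrm{Gap}(m,\theta_0-C/m)$ has no polynomial-time algorithm unless NP = ZPP.*

*In the hard instances, no object is replicated and $s$ is unbounded. For C-LDT-Com, $Bp$ is unbounded as well.*

We use reductions from 3-SAT. Throughout, $n$ is the size of the formula. We assume that $n$ is large, since smaller formulas can be solved directly.

### 4.1 From jobs to trees

**Definition 2.** A *job system* consists of $p$ objects, partitioned among servers that hold $b+1\ge 2$ objects each, and a list of $J\ge p$ nonempty sets of objects, called *jobs*. A *transversal* contains exactly one object from each server. It *admits* a set of objects if it is disjoint from that set. The system is:

- *$m$-coverable* if there are $m$ transversals such that each job is admitted by one of them;
- *$G$-scattered* if every transversal admits at most $J/G$ jobs.

A transversal represents objects that a processor does not download.

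**Lemma 2.** *From a job system and an integer $G\ge1$, one can build, in time polynomial in $p$, $J$ and $G$:*

- *an instance of C-LDT-Com with $N\le pJ$;*
- *an instance of C-LDT-Unif with $N\le pJG$.*

*Both have $\mathrm{OPT}\le m$ if the system is $m$-coverable, and $\mathrm{OPT}\ge G/2$ if it is $G$-scattered.*

*Proof.* We set $bs=b$ and leave $s$ unbounded. A processor then satisfies constraint 4 if and only if some transversal admits the set of its downloads. The *word* of a job is an interval with one operator for each object of the job.

For C-LDT-Com, we concatenate the words of all jobs. Edges have weight $2$ inside a word and $0$ between words. We set $bp=1$ and leave $Bp$ unbounded. If the system is $m$-coverable, we use one processor per transversal and obtain a valid mapping. Conversely, no valid mapping cuts a word. If the system is $G$-scattered, each processor therefore executes at most $J/G$ words, and $\mathrm{OPT}\ge G$.

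For C-LDT-Unif, we replace each word by $G$ consecutive copies of itself. All edges have weight $1$, and we set $bp=J$ and $Bp=2J$. If the system is $m$-coverable, we keep the copies of each word together and assign the jobs as before. Fewer than $J$ edges are cut and each processor downloads at most $p\le J$ objects, so the mapping is valid.

Suppose now that the system is $G$-scattered and that a valid mapping uses $M<G/2$ processors. Each cut edge loads two cards, so at most $MJ$ edges are cut. Hence at most $MJ/G<J/2$ jobs have all their $G$ copies cut. Every other job has a whole copy on one processor, and is admitted by the transversal of that processor. There are at most $MJ/G<J/2$ such jobs. This accounts for fewer than $J$ jobs, a contradiction. ∎

### 4.2 Main construction

Let $\ell=\sqrt{\log_2 n}$. We rely on three published results.

- **Low-error PCP** ([11]; see [12, Theorem 1.5]). There is a constant $q$ such that a formula can be transformed in polynomial time into a list $\mathcal C$ of constraints, each on $q$ distinct variables over an alphabet of size $2^{O(\ell)}$. If the formula is satisfiable, some assignment satisfies all the constraints. Otherwise, no assignment satisfies more than a fraction $2^{-\ell}$ of them.
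- **Expander walks** [15]. For every $k$, there is an explicit $8$-regular graph on $k^2$ vertices whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8$. If the corresponding bound for a regular graph is $\lambda$, a random walk of $r$ steps from a uniform vertex stays inside a given set of density $\mu$ with probability at most $(\mu+\lambda)^r$.
- **Small-bias spaces** [16]. For a set $V$ and $\xi>0$, one can list functions $V\to\{1,2\}$ in time polynomial in $|V|/\xi$, so that at most a fraction $2^{-L}+\xi$ of them take any prescribed values on any $L$ distinct points.

**Lemma 3.** *There is an absolute integer constant $a\ge1$ with the following property. For each fixed $m\ge2$, a formula can be transformed in polynomial time into at most $n^a$ objects, partitioned among servers of equal size at least $2$, and an efficiently samplable distribution on nonempty sets of objects, called requests, such that:*

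*(i) if the formula is satisfiable, there are transversals $T_1,\dots,T_m$ such that every request meets at most one of them;*

*(ii) otherwise, every transversal admits a random request with probability at most $1/n$.*

*For $m=2$, the distribution can be taken uniform on a list computed in polynomial time.*

*Proof.* Take the expander on $|\mathcal C|^2$ vertices, and label each vertex with a constraint, using each constraint $|\mathcal C|$ times. Raise the graph to a power $O(\ell)$, so that $\lambda\le2^{-\ell/2}$. A *block* is a walk of $\lceil8\ell\rceil$ steps in this power. There are $|\mathcal C|^2\,2^{O(\ell^2)}=n^{O(1)}$ blocks. If $\mathcal C'\subseteq\mathcal C$ has density at most $2^{-\ell/2}$, then the fraction of blocks whose constraints all lie in $\mathcal C'$ is at most

$$(2\cdot2^{-\ell/2})^{8\ell}\le 2^{-2\ell^2}=n^{-2}.\tag{$*$}$$

A *view* of a block is an assignment to the variables that occur in its constraints. A block has $2^{O(\ell^2)}=n^{O(1)}$ views.

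We build the following instance.

- **Servers.** There is a server $(c;W_1,\dots,W_q)$ for each constraint $c$, with variables $x_1,\dots,x_q$, and each choice of blocks such that $x_i$ occurs in $W_i$ for all $i$.
- **Objects.** This server holds an object $(v_1,\dots,v_q;j)$ for each $j\in\{1,\dots,m\}$ and each choice of views $v_i$ of $W_i$ such that $(v_1(x_1),\dots,v_q(x_q))$ satisfies $c$. This object *mentions* the triples $(W_i,v_i,j)$ for $1\le i\le q$. We add *dummy* objects, at least one per server, so that all servers have the same size, which is at least $2$.
- **Requests.** Choose a uniform block $W$ and a uniform function $\varphi$ from the views of $W$ to $\{1,\dots,m\}$. The request $A(W,\varphi)$ consists of all dummy objects and all objects that mention a triple of the form $(W,v,\varphi(v))$.

Since $q$ is constant and $n\ge m$, there are at most $n^a$ objects, where $a$ does not depend on $m$.

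Suppose first that an assignment $\pi$ satisfies all the constraints. Let $T_j$ contain the object $(\pi|_{W_1},\dots,\pi|_{W_q};j)$ of each server $(c;W_1,\dots,W_q)$. The only triple with first component $W$ that $T_j$ can mention is $(W,\pi|_W,j)$. Hence $A(W,\varphi)$ can meet $T_j$ only if $j=\varphi(\pi|_W)$. This proves (i).

Suppose now that the formula is unsatisfiable, and fix a transversal $T$. If $T$ contains a dummy object, it admits no request, so assume that it contains none. For each block $W$, let $V(W)$ be the set of views $v$ such that some object of $T$ mentions $(W,v,j)$ for some $j$. Let $L=\lceil2m\ln n\rceil$. We call $W$ *narrow* if $|V(W)|<L$.

We first show that narrow blocks are rare. Let $\mathcal C'$ be the set of constraints that appear in a narrow block. For each variable $x$ that occurs in a narrow block, fix one such block $W_x$. Independently for each such $x$, draw $v$ uniformly from $V(W_x)$ and give $x$ the value $v(x)$. The other variables receive arbitrary values.

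Consider $c\in\mathcal C'$, with variables $x_1,\dots,x_q$. The blocks $W_{x_1},\dots,W_{x_q}$ are all defined, and $T$ contains an object $(v_1,\dots,v_q;j)$ of the server $(c;W_{x_1},\dots,W_{x_q})$. Thus $v_i\in V(W_{x_i})$ for all $i$, which also shows that the sets we draw from are nonempty. With probability at least $L^{-q}$, every $x_i$ receives the value $v_i(x_i)$, and then $c$ is satisfied. The soundness of the PCP gives

$$|\mathcal C'|/|\mathcal C|\le L^q\,2^{-\ell}\le2^{-\ell/2}$$

for large $n$. All constraints of a narrow block lie in $\mathcal C'$. By $(*)$, at most a fraction $n^{-2}$ of the blocks are narrow.

If $W$ is not narrow, then $T$ mentions triples $(W,v,j_v)$ for $L$ distinct views $v$. It admits $A(W,\varphi)$ only if $\varphi(v)\ne j_v$ for all these views. This has probability $(1-1/m)^L\le n^{-2}$. Altogether, $T$ admits a random request with probability at most $2n^{-2}\le 1/n$, which proves (ii).

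For $m=2$, we number the views of each block and draw $\varphi$ from a common small-bias space with $\xi=n^{-2}$. The conditions $\varphi(v)\ne j_v$ now prescribe $L$ values, so the final bound becomes $3n^{-2}\le1/n$. ∎

### 4.3 Proof of Theorem 1

In each case we build a job system and apply Lemma 2.

**Part (a).** Apply Lemma 3 with $m=2$. The jobs are the requests of the list, repeated equally often so that $p\le J\le n^{a'}$ for a constant $a'$. The system is $2$-coverable if the formula is satisfiable, and $n$-scattered otherwise. With $G=n$, both instances have $N\le n^{a+a'+1}$. We can thus take $\gamma=1/(a+a'+2)$.

**Part (c).** Apply Lemma 3 with the given $m$, and let $k=m-1$. We draw $J=n^{k+a}$ independent jobs, each being the union of $k$ independent requests.

If the formula is satisfiable, a job meets at most $k$ of the transversals $T_1,\dots,T_m$. The system is then $m$-coverable, whatever the random choices.

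Otherwise, a fixed transversal admits each job with probability at most $n^{-k}$, so it admits at most $n^a$ jobs in expectation. By the Chernoff bound, it admits $6n^a$ jobs or more with probability at most $2^{-6n^a}$. There are at most $2^{n^a}$ transversals. With probability at least $1-2^{-5n^a}$, the system is therefore $G$-scattered for $G=n^{k-1}$.

In that case $\mathrm{OPT}\ge n^{k-1}/2$. The two instances have $N\le n^{k+2a}$ and $N\le n^{2k+2a-1}$, respectively. With $C=2a+1$, we have

$$\frac{k-1}{k+2a}>1-\frac Cm\qquad\text{and}\qquad\frac{k-1}{2k+2a-1}>\frac12-\frac Cm .$$

This gives the required gaps for large $n$. The reduction never errs on satisfiable formulas. An algorithm for either gap problem would thus put 3-SAT in coRP, which implies NP = ZPP.

**Part (b).** We replace sampling by Zuckerman's dispersers [7]. For every fixed $\varepsilon>0$, there is $\kappa>0$ such that, for all $r$ and $\sigma\in(0,1/2]$, there is a polynomial-time computable map

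$$\Gamma:\{0,1\}^r\times\{1,\dots,d\}\to\{0,1\}^{r'},\qquad r'\ge\kappa r,\qquad d=O\!\left(1+\frac r{\log(1/\sigma)}\right),$$

under which every set of at least $2^{\varepsilon r/4}$ strings has at least $\sigma2^{r'}$ images.

Let $R\le n^{a'}$ be the length of the list of requests for $m=2$. Take $\sigma=n^{-1/2}$, $r=\lceil K\log_2n\rceil$ and $J=2^r$, where $K>\max(a'/\kappa,\,4a/\varepsilon)$ is a constant. Then $d$ is bounded by a constant $d_0$ and $2^{r'}\ge R$.

We use $d$ disjoint copies of the servers and objects, so that $p\le dn^a\le J^{\varepsilon/4}$. For each $y\in\{0,1\}^r$ there is one job. It is the union, over $1\le i\le d$, of request number $\Gamma(y,i)\bmod R$ in copy $i$.

If the formula is satisfiable, choosing $T_1$ or $T_2$ in each copy gives $2^d$ transversals, and every job is admitted by one of them. So we take $m=2^{d_0}$.

Otherwise, fix a transversal. In each copy, it admits at most a fraction $1/n$ of the requests. The strings of $\{0,1\}^{r'}$ that index a request admitted in some copy thus have density at most $2d/n<\sigma$. They include all the images of every admitted job, so fewer than $J^{\varepsilon/4}$ jobs are admitted. The system is therefore $G$-scattered for $G=\lfloor J^{1-\varepsilon/4}\rfloor$. The two instances have $N\le J^{1+\varepsilon/4}$ and $N\le J^2$, so $G/2$ exceeds $N^{1-\varepsilon}$ and $N^{1/2-\varepsilon}$, respectively, for large $n$. ∎

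Since $m$ is constant in part (b), it is NP-hard to approximate C-LDT-Com within $N^{1-\varepsilon}$, and C-LDT-Unif within $N^{1/2-\varepsilon}$, for every $\varepsilon>0$.

### 4.4 Faster hardware

Theorem 1 relies on exact link capacities, since each server holds just $bs+1$ objects. If the optimum is allowed to grow, the bound on the ratio survives any constant speedup. The proof combines the clique encoding of [5] with a product.

**Theorem 2.** *Fix an integer $\alpha\ge1$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm for C-LDT-Com always uses at most $N^{1-\varepsilon}\,\mathrm{OPT}$ processors, even if its mapping only has to be valid after all capacities are multiplied by $\alpha$.*

*Proof.* Let $\zeta=\varepsilon/(4\alpha+2)$ and $k=\lceil2(\alpha+1)/\varepsilon\rceil$. By [6, 7], it is NP-hard to distinguish $n$-vertex graphs of chromatic number at most $n^\zeta$ from those whose independent sets all have size at most $n^\zeta$.

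For each $i\le k$ and each clique $Y$ on $\alpha+1$ vertices, a server holds the objects $(i,Y,v)$ for $v\in Y$. One more server holds a single object, which belongs to all jobs. Each tuple of vertices $(v_1,\dots,v_k)$ gives a job, which also contains all objects $(i,Y,v_i)$ with $v_i\in Y$. We concatenate the words of the jobs, with weight $\alpha+1$ inside words and $0$ between them. We set $bs=bp=1$ and leave the other capacities unbounded. Then $N\le n^{k+\alpha+1}$, and one word per processor is a valid mapping.

In the first case, tuples with the same vector of colors can share a processor, so $\mathrm{OPT}\le n^{\zeta k}$.

In the second case, consider a mapping that is valid on the faster hardware. It cuts no word, and the $i$-th coordinates of the tuples on one processor contain no clique on $\alpha+1$ vertices. By Ramsey's bound, these coordinates take at most $(n^\zeta+1)^\alpha\le n^{2\zeta\alpha}$ values. The mapping thus uses at least $n^{k(1-2\zeta\alpha)}$ processors. By the choice of $\zeta$ and $k$, this exceeds $N^{1-\varepsilon}n^{\zeta k}$. ∎

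## 5 Approximation Algorithms

We now show that the exponents of Theorem 1 are essentially the right ones.

### 5.1 Arbitrary output sizes

**Theorem 3.** *Fix $m\ge1$ and $\eta\in(0,1]$. Given an instance of C-LDT-Com with $\mathrm{OPT}\le m$, one can find in polynomial time a mapping on $O(N^{1-1/(m+2)})$ processors that is valid when $Bp$ is replaced by $(1+\eta)Bp$. In particular, the mapping is valid if $Bp$ is unbounded.*

*Proof.* Let

$$t=\lceil N^{1/(m+2)}\rceil,\qquad\beta=\min(Bp,bp),\qquad h=\lceil4m^2t/\eta\rceil .$$

By Lemma 1 we may assume that $N$ is large, so that $s\ge N/m\ge2t$. For the analysis, fix a valid *reference* mapping on at most $m$ processors, and let $D_u$ be the set of objects downloaded by its processor $P_u$.

An edge is *light* if its weight is at most $\eta\beta/(4t)$, and *heavy* otherwise. By constraints 2 and 5, the reference mapping cuts a total weight of at most $m^2\beta$. Hence it cuts at most $h$ heavy edges. Removing all light edges splits the operators into intervals, which we call *pieces*. A piece is *small* if it has fewer than $t$ operators and its set of objects is downloadable.

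**Step 1: partitioning.** By a shortest path computation, we find a cheapest partition of the operators into small pieces, at cost $0$, and fit intervals, at cost $1$. Each of these fit intervals receives its own processor.

The cost is at most $N/t+2h$. Indeed, at most that many runs of the reference mapping have at least $t$ operators or a heavy boundary edge. These runs are fit, and every other run is a union of small pieces.

Call a small piece *pure* if the reference mapping places it on a single processor. An impure piece contains a heavy cut edge, so there are at most $h$ of them.

**Step 2: grouping.** A *group* is a family of small pieces that has at least $t$ and fewer than $2t$ operators in total, and whose objects together form a downloadable set. Let $\Delta_j=h\,((m+2)t)^j$. For a family $\mathcal A$ of small pieces, let $\mathcal A_o$ consist of those that need object $o$. The procedure $\mathrm{Group}(\mathcal A,j)$ fails if $j=0$. Otherwise it works as follows.

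- Let $Z=\{o:|\mathcal A_o|>\Delta_{j-1}\}$. Call $\mathrm{Group}(\mathcal A_o,j-1)$ for each $o\in Z$. If one of these calls returns a group, return it.
- Otherwise, start from $F=\emptyset$ and add pieces of $\mathcal A$ to $F$ one at a time, keeping $Z\cup O(F)$ downloadable. Return $F$ as soon as it has at least $t$ operators. Fail if no piece can be added.

Any family returned is a group. For $j\le m$, the running time is $N^{m+O(1)}$.

*Claim. Let $j\le m$. If $|\mathcal A|>\Delta_j$ and the pure pieces of $\mathcal A$ lie on at most $j$ reference processors, then $\mathrm{Group}(\mathcal A,j)$ succeeds.*

We use induction on $j$. Since $|\mathcal A|>h$, some piece is pure, so the hypothesis cannot hold for $j=0$. Let $j\ge1$, and let $U\neq\emptyset$ index the processors that execute the pure pieces of $\mathcal A$.

Suppose first that $o\notin D_u$ for some $o\in Z$ and $u\in U$. The pure pieces of $\mathcal A_o$ then lie on at most $j-1$ processors, and the recursive call succeeds.

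Suppose now that $Z\subseteq D_u$ for all $u\in U$, so that $Z$ is downloadable. Assume that the greedy phase fails, with final family $F$. The set $X=Z\cup O(F)$ is downloadable, and $|X\setminus Z|<t$. For $u\in U$, extend $X$ to a maximal downloadable subset $X_u$ of $X\cup D_u$. The matroid property gives $|X_u|\ge|D_u|$, whence

$$|D_u\setminus X_u|\le|X_u\setminus D_u|=|X\setminus D_u|<t .$$

A pure piece of $P_u$ that cannot be added to $F$ needs an object of $D_u\setminus X_u$. This object is not in $Z$, so at most $\Delta_{j-1}$ pieces of $\mathcal A$ need it. Counting the pieces of $F$, the impure pieces and the blocked pure pieces, we obtain

$$|\mathcal A|\le t+h+mt\Delta_{j-1}\le(m+2)t\Delta_{j-1}=\Delta_j .$$

This contradiction proves the claim.

**Step 3: assignment.** Starting from the small pieces selected in Step 1, we extract groups with $\mathrm{Group}(\cdot,m)$ until at most $\Delta_m$ pieces remain. Each group and each remaining piece receives its own processor.

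Such a processor executes fewer than $2t\le s$ operators and downloads a downloadable set. It has fewer than $4t$ incident cut edges, all light, so its traffic is at most $\eta\beta$. Its card therefore carries at most $(1+\eta)Bp$, and its links to other processors carry at most $bp$. The processors of the fit intervals satisfy their constraints as in Lemma 1.

There are at most $N/t$ groups. The total number of processors is thus at most

$$2N/t+2h+\Delta_m=O(N/t+t^{m+1})=O(N^{1-1/(m+2)}).\qquad∎$$

Consider instances with unbounded cards and $\mathrm{OPT}\le m$, where $m>2C$ is fixed. By Theorems 1(c) and 3, unless NP = ZPP, the best exponent achievable in polynomial time lies between $1-C/m$ and $1-1/(m+2)$.

### 5.2 Equal output sizes

For equal output sizes we need no overload, and no bound on the optimum.

**Theorem 4.** *C-LDT-Unif has a polynomial-time $6\sqrt N$-approximation algorithm.*

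*Proof.* Let $m=\mathrm{OPT}$ and let $\delta$ be the common weight. If $m=1$, Lemma 1 finds an optimal mapping, so assume $m\ge2$. Let $Q=\min(Bp-1,bp)/\delta$, with $Q=\infty$ if $\delta=0$. We compute up to two mappings and return the better one.

The first mapping is that of Lemma 1. Every used processor downloads at least one object, so its traffic is at most $Bp-1$. Together with constraint 5, this shows that an optimal mapping cuts at most $m^2Q/2$ edges. It cuts at least one edge, so it has at most $m^2Q$ runs. The first mapping thus uses at most $\min(N,m^2Q)$ processors. If $Q<4$, this is at most $2m\sqrt N$.

If $Q\ge4$, we build a second mapping. Using matroid partitioning [19], we split the needed objects into the fewest downloadable sets, of which there are at most $m$. We halve each set, obtaining at most $2m$ classes of at most $(Bp+1)/2$ objects each. Let $g=\min(\lfloor s\rfloor,\lfloor Q/4\rfloor)$. For each class, we divide the operators that need its objects into batches of size $g$, the last of which may be smaller. Each batch receives one processor.

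The traffic of a batch is at most $2g\delta\le\min(Bp-1,bp)/2$, so the mapping is valid. Since $N\le m\lfloor s\rfloor$, it uses at most $2m+N/g\le3m+8N/Q$ processors. Finally,

$$\min(m^2Q,\;3m+8N/Q)\le3m+m\sqrt{8N}\le6m\sqrt N.\qquad∎$$

## 6 Conclusion

We have shown that communications between operators make the simplest mapping problem of [1] hard to approximate within a polynomial factor, even when two processors suffice and feasibility is easy to decide. With unbounded cards and an optimum of at most $m$, the best polynomial-time guarantee is $N^{1-\Theta(1/m)}$ processors, unless NP = ZPP. With equal output sizes and unbounded server cards, the best ratio has exponent $1/2$, unless P = NP. The near-optimal behavior of the best heuristic of [1] on random instances therefore cannot be turned into a worst-case guarantee for any polynomial-time algorithm, unless P = NP.

Two directions seem worth pursuing. The first is to determine the exact exponent for each $m$, since our constants $\gamma$ and $C$ are inherited from the PCP and have not been optimized. The second is to decide whether a polynomial gap holds for a constant optimum and a constant speedup at the same time. Theorems 1 and 2 establish each of these properties only separately.

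## References

[1] A. Benoit, H. Casanova, V. Rehn-Sonigo, and Y. Robert, "Resource allocation strategies for in-network stream processing," arXiv:0807.1720, 2008.

[2] A. Benoit, H. Casanova, V. Rehn-Sonigo, and Y. Robert, "Resource allocation for multiple concurrent in-network stream-processing applications," arXiv:0903.0710, 2009.

[3] R. Eidenbenz and T. Locher, "Task allocation for distributed stream processing," arXiv:1601.06060, 2016.

[4] M. Sindelar, R. Sitaraman, and P. Shenoy, "Sharing-aware algorithms for virtual machine colocation," in *Proc. SPAA*, 2011.

[5] C. Chekuri and S. Khanna, "On multidimensional packing problems," *SIAM J. Comput.*, vol. 33, 2004.

[6] U. Feige and J. Kilian, "Zero knowledge and the chromatic number," *J. Comput. Syst. Sci.*, vol. 57, 1998.

[7] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, vol. 3, pp. 103–128, 2007.

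[8] S. Khot and R. Saket, "Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors," in *Proc. FOCS*, 2014.

[9] A. Bhangale, Krishna Priya KM, and S. Rubin-Toles, "Hardness of coloring 2-colorable 3-uniform hypergraphs with $\log^{\Omega(1)}n$ colors," arXiv:2610.37869, 2026.

[10] OpenAI, "Hardness of finding large independent sets in three-colorable graphs," preprint, github.com/openai/math, 2026.

[11] I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra, "PCP characterizations of NP: toward a polynomially-small error-probability," *Computational Complexity*, vol. 20, 2011.

[12] I. Dinur, P. Harsha, and G. Kindler, "Polynomially low error PCPs with polyloglog $n$ queries via modular composition," arXiv:1505.06362, 2015.

[13] I. Dinur and S. Safra, "On the hardness of approximating label-cover," *Inf. Process. Lett.*, vol. 89, 2004.

[14] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, vol. 41, 1994.

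[15] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[16] J. Naor and M. Naor, "Small-bias probability spaces: efficient constructions and applications," *SIAM J. Comput.*, vol. 22, 1993.

[17] P. Berman and G. Schnitger, "On the complexity of approximating the independent set problem," *Inf. Comput.*, vol. 96, 1992.

[18] A. Wigderson, "Improving the performance guarantee for approximate graph coloring," *J. ACM*, vol. 30, 1983.

[19] J. Edmonds and D. R. Fulkerson, "Transversals and matroid partition," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.
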